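# Replacing PAC-Bayes with a Volume Argument to Bound Surrogate Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline optimizers search for good designs on a surrogate fitted to a fixed dataset, and penalizing the surrogate's sharpness can make this search more reliable. Dao et al. (2024a) support this practice with a bound on generalized sharpness in terms of empirical sharpness, derived through a lengthy PAC-Bayes analysis. We give a short proof whose only probabilistic tools are the inequalities of Hoeffding and Markov. The printed statement needs a correction, because it omits a necessary relation between its free parameter $\sigma$, the dimension $m$ and the perturbation radius $\rho$. We prove the bound with its original constants, uniformly over the surrogate's parameters, whenever $m\sigma^2\le\rho^2/2$. For the quadratic surrogates constructed by Dao et al., we prove it whenever $m\sigma^2\le\rho^2$. In both settings, we show that the bound is false for every larger value of $m\sigma^2/\rho^2$.

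## 1 Introduction

In offline optimization, an expensive black-box objective is replaced by a surrogate learned from past experiments. The search then relies on predictions at inputs that were never observed. To stabilize these predictions, Dao et al. (2024a) constrain the surrogate's *sharpness*, the largest change in its average prediction under a bounded parameter perturbation. Only the empirical sharpness is available during training, so their main result (their Theorem 2) relates it to its population counterpart.

That derivation passes through a Gaussian average of perturbed models. It needs a PAC-Bayes theorem, a Gaussian KL computation, a union bound over an infinite grid of priors, and a chi-square tail bound. None of these is necessary. It is enough to find two nearby parameters at which the empirical average predictions are far apart, and a comparison of volumes supplies them. Our contributions are as follows.

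**1.** We give an elementary proof of the sharpness bound for general surrogates. It holds simultaneously over the parameters and needs no continuity of the individual predictions (Section 3, Theorem 1).

**2.** We show that for the surrogate family constructed by Dao et al., a single application of Hoeffding's inequality is enough (Section 3, Theorem 2).

**3.** We show that the printed statement is false without a restriction on $m\sigma^2/\rho^2$, and that our theorems cover every value of this ratio for which it is true (Section 4, Theorem 3).

Section 2 fixes the notation and credits the earlier ideas that we use.

## 2 Problem Definition and Related Works

Section 2.1 defines the two notions of sharpness, and Section 2.2 reviews the relevant proof techniques.

### 2.1 Problem Definition

Let $g(x;\omega)$ be a jointly measurable surrogate with parameter $\omega\in\mathbb R^m$. The offline dataset $\mathcal D$ has inputs $x_1,\dots,x_n$, with $n\ge2$, drawn independently from a distribution on $\mathcal X$. Write

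$$
h(\omega)\triangleq\mathbb E_x[g(x;\omega)],\qquad \hat h(\omega)\triangleq\frac1n\sum_{i=1}^n g(x_i;\omega).
$$

For a radius $\rho>0$ in the Euclidean norm, the generalized and empirical sharpness are

$$
\mathcal R_{\mathcal X}(\omega)\triangleq\sup_{\|\delta\|\le\rho}|h(\omega+\delta)-h(\omega)|,\qquad
\mathcal R_{\mathcal D}(\omega)\triangleq\sup_{\|\delta\|\le\rho}|\hat h(\omega+\delta)-\hat h(\omega)|.
$$

The task is to bound $\mathcal R_{\mathcal X}$ in terms of $\mathcal R_{\mathcal D}$, with failure probability at most $\alpha\in(0,1)$. Since the trained parameter depends on $\mathcal D$, the bound must hold simultaneously over $\omega$.

### 2.2 Related Works

The closest work is Dao et al. (2024a), and we know of no other derivation of their bound. They adapt the loss-sharpness analysis of Foret et al. (2021). That analysis combines the PAC-Bayes theorem (McAllester, 1999a), the prior grid of Langford and Caruana (2001), and a tail bound of Laurent and Massart (2000). From Dao et al. we keep the Taylor estimate of $\mathcal R_{\mathcal X}$ and the idea of comparing it with a lower bound that comes from curvature. Other studies of offline optimization concern different quantities, such as sensitivity to random perturbations (Dao et al., 2024b) and ranking error (Lyu et al., 2026).

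Our probabilistic step is an established device: integrating pointwise failure probabilities shows that the failing hypotheses have small measure. It appears in Blanchard and Fleuret (2007, Proposition 2 of the arXiv version) and is closely related to the quantifier reversal of McAllester (1999b). Volumes of parameter balls were used in generalization bounds by Shawe-Taylor and Williamson (1997). What we add is the choice of the pairs of parameters to which this device is applied.

Apart from Markov's inequality and calculus, we use only the following result (Hoeffding, 1963). If $Y_1,\dots,Y_n$ are i.i.d. with values in $[-1,1]$, then for every $s\ge0$,

$$
\Pr\Big(\frac1n\sum_{i=1}^nY_i\le\mathbb E[Y_1]-s\Big)\le e^{-ns^2/2}. \tag{1}
$$

## 3 Theoretical Analysis

We work under the two assumptions of Dao et al. (2024a), on the ball $\Omega\triangleq\{\omega:\|\omega\|\le\tau\}$.

**Assumption 1.** $g(x;\omega)\in[0,1]$ for all $x$ and all $\omega\in\Omega$.

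**Assumption 2.** On $\Omega$, the function $h$ is twice continuously differentiable and $\lambda_{\min}I\preceq\nabla^2h\preceq\lambda_{\max}I$, where $\lambda_{\min}>0$.

Their theorem concerns parameters at which the assumptions are met, and its proof also applies the assumptions at every perturbation of such a parameter. The two assumptions cannot both hold on all of $\mathbb R^m$, where a strongly convex function is unbounded. We need them only on the ball that defines sharpness. Accordingly, we call $\omega$ **admissible** if the ball of radius $\rho$ around it lies in $\Omega$.

Let $G(\omega)\triangleq\|\nabla h(\omega)\|$. The bound of Dao et al. is

$$
\mathcal R_{\mathcal X}(\omega)\ \le\ \mathcal B(\omega)\ \triangleq\ \frac{2G(\omega)\rho+\lambda_{\max}\rho^2}{\sigma^2m\lambda_{\min}}\Big(\mathcal R_{\mathcal D}(\omega)+\varepsilon(\omega)\Big), \tag{2}
$$

where

$$
\varepsilon(\omega)\triangleq\frac1{\sqrt{n-1}}\left(m\log\left(1+\frac{\|\omega\|^2}{m\sigma^2}\Big(1+\sqrt{\tfrac{\log n}{m}}\Big)^2\right)+2\log\frac n\alpha+4\log(8n+4m)\right)^{1/2}.
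$$

It is stated for every $\rho>0$ and $0<\sigma^2\le2/(m\lambda_{\min})$. However, the proof in their Appendix C uses the further condition

$$
\gamma\Big(1+\sqrt{\tfrac{\log n}{m}}\Big)^2\le1,\qquad\text{where}\quad\gamma\triangleq\frac{m\sigma^2}{\rho^2}. \tag{3}
$$

The following theorems assume only $0<\gamma\le1$, which is weaker than Eq. (3). Let $\omega_0$ denote the minimizer of $h$ on $\Omega$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\gamma\le1$. With probability at least $1-\alpha$, simultaneously for all admissible $\omega$,*

$$
\mathcal R_{\mathcal X}(\omega)\le2\gamma\,\mathcal B(\omega).
$$

*In particular, Eq. (2) holds for all admissible $\omega$ when $\gamma\le1/2$. When $1/2<\gamma\le1$, Eq. (2) holds on the same event for all admissible $\omega$ with $\|\omega-\omega_0\|\ge\rho$.*

The surrogates that Dao et al. construct to meet their assumptions (their Theorem 1) are quadratic in $\omega$. For these, the factor $2$ is not needed.

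**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\gamma\le1$. Suppose that each $g(x;\cdot)$ is a polynomial of degree at most two. With probability at least $1-\alpha$, simultaneously for all admissible $\omega$,*

$$
\mathcal R_{\mathcal X}(\omega)\le\gamma\,\mathcal B(\omega)\le\mathcal B(\omega).
$$

*For a general surrogate, the same conclusion holds at any one admissible $\omega$ fixed before the data are drawn.*

**Proof Sketch.** By Taylor's theorem, it suffices to bound $\mathcal R_{\mathcal D}+\varepsilon$ from below by a multiple of $\lambda_{\min}\rho^2$. For Theorem 1, this takes three steps.

**1.** Attach to each point $u$ a pair of points at distance $\rho$ from each other, on the ray from $\omega_0$ through $u$. Strong convexity separates their values of $h$.

**2.** Show that the points $u$ whose pair loses this separation under $\hat h$ occupy a small volume.

**3.** Show that for every admissible $\omega$, the points whose pair lies within distance $\rho$ of $\omega$ occupy a larger volume. One of these pairs therefore keeps its separation, which forces $\mathcal R_{\mathcal D}(\omega)$ to be large.

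Appendices A and B give the complete proof of Theorem 1. Appendix C proves Theorem 2.

## 4 Tightness Analysis

The next result shows that the factors $2\gamma$ and $\gamma$ above are optimal. It is not used in the proofs of Theorems 1 and 2.

**Theorem 3.** *Fix $\gamma>0$, $C>0$, $\alpha\in(0,1)$, $\rho\in(0,1/2]$ and $\tau=1$. For all sufficiently large $n$ and every $1\le m\le n$, set $\sigma^2=\gamma\rho^2/m$. There are surrogates satisfying Assumptions 1 and 2, with $\lambda_{\min}=\lambda_{\max}=1/2$, that have the following properties.*

*(a) If $C<\gamma$, a quadratic surrogate has $\mathcal R_{\mathcal X}(0)>C\,\mathcal B(0)$ on every dataset.*

*(b) If $C<2\gamma$, a surrogate that is smooth in $\omega$ has, on every dataset, an admissible $\omega$ with $\mathcal R_{\mathcal X}(\omega)>C\,\mathcal B(\omega)$.*

The proof is in Appendix D. In these examples the printed condition $\sigma^2\le2/(m\lambda_{\min})$ reads $\gamma\rho^2\le4$, which holds once $\rho$ is small. Taking $C=1$ therefore determines the exact range of Eq. (2). As a uniform guarantee, it is valid for general surrogates if and only if $\gamma\le1/2$, and for quadratic surrogates if and only if $\gamma\le1$.

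**Remark.** Adding Eq. (3) to the printed statement does not repair it for general surrogates. With $m=n$ and $\gamma=3/4$, Eq. (3) holds for large $n$, yet part (b) refutes Eq. (2). The original argument applies PAC-Bayes to $|\hat h(\omega+\delta)-\hat h(\omega)|$, which depends on the center $\omega$ as well as on the sampled hypothesis $\omega+\delta$. Averaging over $\delta$ does not control the single value $\hat h(\omega)$, and this is the value that our example shifts.

## 5 Conclusion

The sharpness bound of Dao et al. follows from strong convexity along rays and one comparison of volumes. This argument removes the PAC-Bayes machinery and keeps the original constants. It also reaches every ratio $m\sigma^2/\rho^2$ at which the bound is valid.

---

# Proofs of Theoretical Results

## A Lower-Bound $\mathcal R_{\mathcal D}(\omega)$ with the Curvature of $h$

**Lemma 4.** *Under Assumptions 1 and 2, with probability at least $1-\alpha$, every admissible $\omega$ satisfies*

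$$
\mathcal R_{\mathcal D}(\omega)+\sqrt{\frac{m\log(1+\|\omega\|^2/\rho^2)+\log(7m/\alpha)}{n}}\ \ge\ \frac{\lambda_{\min}\rho}{2}\max\Big\{\frac\rho2,\ \|\omega-\omega_0\|\Big\}. \tag{4}
$$

**Proof.** Put $r=\rho/2$, and let $V$ be the volume of a ball of radius $r$ in $\mathbb R^m$.

**1. The pairs.** Write each $u\ne\omega_0$ as $u=\omega_0+t\theta$, with $t>0$ and $\|\theta\|=1$. Define

$$
u_\pm\triangleq\omega_0+\big(\max\{t,r\}\pm r\big)\theta .
$$

These points do not depend on the data. If $u_+\in\Omega$, then the segment from $\omega_0$ to $u_+$ lies in $\Omega$ and contains $u_-$. Along it, $\phi(s)=h(\omega_0+s\theta)$ has $\phi'(0)\ge0$ by minimality, and $\phi''\ge\lambda_{\min}$. Thus $\phi'(s)\ge\lambda_{\min}s$, and integration gives

$$
h(u_+)-h(u_-)\ge2\lambda_{\min}r\max\{t,r\}. \tag{5}
$$

**2. Bad points have small volume.** Let

$$
\beta(u)\triangleq\frac{\alpha}{2m(m+1)}\max\Big\{1,\frac{\|u\|}r\Big\}^{-(m+1)},\qquad \eta(u)\triangleq\sqrt{\frac{\log(1/\beta(u))}{2n}} .
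$$

Call $u\neq\omega_0$ *bad* if $u_+\in\Omega$ and

$$
\hat h(u_+)-\hat h(u_-)<h(u_+)-h(u_-)-2\eta(u).
$$

By Eq. (1) with $Y_i=g(x_i;u_+)-g(x_i;u_-)$, each $u$ is bad with probability at most $\beta(u)$. By Fubini's theorem and polar coordinates, the expected volume of the bad set is at most

$$
\int_{\mathbb R^m}\beta(u)\,du=\frac{\alpha V}{2m(m+1)}\Big(1+m\int_1^\infty s^{-2}\,ds\Big)=\frac{\alpha V}{2m}.
$$

By Markov's inequality, with probability at least $1-\alpha$ the bad set has volume less than $V/(2m)$. Fix such a dataset. The rest of the proof is deterministic.

**3. Every admissible ball contains a good pair.** Let $\omega$ be admissible and put $p=\omega-\omega_0$. Consider the vectors $\delta$ with

$$
\|\delta\|\le r,\qquad \delta^\top p\ge0,\qquad \delta^\top\omega\le r\|\omega\|/m . \tag{6}
$$

The first two conditions leave volume at least $V/2$. The third removes at most a cap whose base is at distance $r/m$ from the center. Since cross-sections of a ball shrink away from the center, this cap has volume at most $(1-1/m)V/2$. So volume at least $V/(2m)$ remains, and we can choose $\delta$ satisfying Eq. (6) such that $u=\omega+\delta$ is neither bad nor equal to $\omega_0$.

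For this $u$ we have $t\theta=p+\delta$, so $t\,\theta^\top p\ge\|p\|^2$. In particular, $\theta^\top p\ge0$ and $t\ge\|p\|$. Both points $u_\pm$ lie within distance $2r=\rho$ of $\omega$:

- If $t\ge r$, then $u_\pm-\omega=\delta\pm r\theta$, which has norm at most $2r$.
- If $t<r$, then $\|u_--\omega\|=\|p\|<r$. Moreover, $\|u_+-\omega\|^2=4r^2-4r\,\theta^\top p+\|p\|^2\le4r^2$, because $\|p\|^2\le t\,\theta^\top p$.

Hence $u_\pm\in\Omega$, and the triangle inequality gives $\hat h(u_+)-\hat h(u_-)\le2\mathcal R_{\mathcal D}(\omega)$. As $u$ is not bad, Eq. (5) yields

$$
\mathcal R_{\mathcal D}(\omega)+\eta(u)\ge\lambda_{\min}r\max\{r,\|p\|\}. \tag{7}
$$

It remains to bound $\eta(u)$. Put $y=\|\omega\|^2/\rho^2$. By Eq. (6),

$$
\|u\|^2\le\|\omega\|^2+r^2+\frac{2r\|\omega\|}{m}\le\Big(1+\frac1m\Big)\big(r^2+\|\omega\|^2\big)=\Big(1+\frac1m\Big)(1+4y)\,r^2 .
$$

We have $(1+1/m)^{(m+1)/2}\le e$. The inequalities $1+4y\le(1+y)^4$ and $1+4y\le4(1+y)$ give $(1+4y)^{(m-1)/2}(1+4y)\le4(1+y)^{2m}$. Therefore

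$$
\frac1{\beta(u)}\le\frac{8e\,m(m+1)}{\alpha}(1+y)^{2m}\le\Big(\frac{7m}{\alpha}(1+y)^m\Big)^2 .
$$

So $\eta(u)$ is at most the square root in Eq. (4), and Eq. (7) proves the lemma. $\square$

## B Proof of Theorem 1

For admissible $\omega$, Taylor's theorem gives $\mathcal R_{\mathcal X}(\omega)\le G(\omega)\rho+\lambda_{\max}\rho^2/2$. Since $m\sigma^2=\gamma\rho^2$, it follows that

$$
\gamma\,\mathcal B(\omega)\ \ge\ \mathcal R_{\mathcal X}(\omega)\cdot\frac{\mathcal R_{\mathcal D}(\omega)+\varepsilon(\omega)}{\lambda_{\min}\rho^2/2}. \tag{8}
$$

The square root in Eq. (4) is at most $\varepsilon(\omega)$, because $m\sigma^2\le\rho^2$ and $\log(7m/\alpha)\le2\log(n/\alpha)+4\log(8n+4m)$. On the event of Lemma 4, the fraction in Eq. (8) is therefore at least $1/2$ for every admissible $\omega$. It is at least $1$ if also $\|\omega-\omega_0\|\ge\rho$. Both claims follow. $\square$

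## C Proof of Theorem 2

Fix a vector $v$ with $\|v\|=\rho$. For admissible $\omega$, let

$$
Y_i\triangleq\tfrac12\big(g(x_i;\omega+v)+g(x_i;\omega-v)\big)-g(x_i;\omega)\in[-1,1].
$$

Assumption 2 gives $\mathbb E[Y_i]\ge\lambda_{\min}\rho^2/2$, and the average of the $Y_i$ is at most $\mathcal R_{\mathcal D}(\omega)$. Apply Eq. (1) with $s=\sqrt{2\log(1/\alpha)/n}$, which is at most $\varepsilon(\omega)$. With probability at least $1-\alpha$,

$$
\mathcal R_{\mathcal D}(\omega)+\varepsilon(\omega)\ge\lambda_{\min}\rho^2/2 .
$$

By Eq. (8), this proves the claim for a fixed $\omega$. If each $g(x;\cdot)$ has degree at most two, then the second differences $Y_i$ do not depend on $\omega$. The same event then serves all admissible $\omega$. $\square$

## D Proof of Theorem 3

Both examples have $h(\omega)=(1+\|\omega\|^2)/4$, so $\lambda_{\min}=\lambda_{\max}=1/2$. For this function the Taylor estimate is an equality, with $\mathcal R_{\mathcal X}(\omega)=\|\omega\|\rho/2+\rho^2/4>0$. Hence

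$$
\frac{\mathcal B(\omega)}{\mathcal R_{\mathcal X}(\omega)}=\frac4{\gamma\rho^2}\Big(\mathcal R_{\mathcal D}(\omega)+\varepsilon(\omega)\Big). \tag{9}
$$

We only use parameters with $\|\omega\|\le\rho/n$, and these are admissible. For them, $\log(1+s)\le s$ and $m\le n$ give

$$
\varepsilon(\omega)^2\le\frac{4/(\gamma n)+2\log(n/\alpha)+4\log(12n)}{n-1}\longrightarrow0 .
$$

**Part (a).** Take $g(x;\omega)=h(\omega)$. Then $\mathcal R_{\mathcal D}(0)=\rho^2/4$, so the ratio in Eq. (9) at $\omega=0$ tends to $1/\gamma<1/C$.

**Part (b).** We adapt the standard example in which indicators of finite sets memorize a sample. Let $x$ be uniform on $\{1,\dots,n^2\}$. For each $n$-element subset $S$, choose a different point $\omega_S$ in the open ball $U=\{\omega:\|\omega\|<\rho/n\}$. Choose smooth functions $\psi_S:\mathbb R^m\to[0,1]$ with disjoint supports in $U$ and $\psi_S(\omega_S)=1$. Define

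$$
g(x;\omega)\triangleq h(\omega)+\frac{\rho^2}8\sum_S\psi_S(\omega)\Big(\mathbf 1[x\in S]-\frac1n\Big).
$$

The added term has mean zero, lies in $[-\rho^2/(8n),\ \rho^2/8]$, and vanishes outside $U$. So both assumptions hold.

Given any dataset, choose $S$ containing all its inputs. Then

$$
\hat h(\omega_S)-\frac14=\frac{\|\omega_S\|^2}4+\frac{\rho^2}8\Big(1-\frac1n\Big)=\frac{\rho^2}8+O(1/n).
$$

For $\|u-\omega_S\|\le\rho$, treating the cases $u\in U$ and $u\notin U$ separately gives

$$
-\frac{\rho^2}{8n}\ \le\ \hat h(u)-\frac14\ \le\ \frac{\rho^2}4\Big(1+\frac1n\Big)^2 .
$$

Thus $\mathcal R_{\mathcal D}(\omega_S)\le\rho^2/8+O(1/n)$, uniformly in $m$ and in the dataset. The ratio in Eq. (9) at $\omega_S$ is at most $1/(2\gamma)+o(1)$, which is less than $1/C$ for large $n$. $\square$

**Remark.** The examples survive if Assumption 1 and the upper bound $\lambda_{\max}$ are imposed on all of $\mathbb R^m$. In $h$, replace $\|\omega\|^2$ by $\chi(\|\omega\|^2)$, where $\chi\le2$ is smooth, concave, nondecreasing, and equal to the identity on $[0,1]$. Nothing changes on $\Omega$. Everywhere on $\mathbb R^m$, we then have $g\in[0,1]$ and $\nabla^2h=\frac12\chi'I+\chi''\omega\omega^\top\preceq\frac12I$.

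## E Limitation

We do not prove the unrestricted printed statement, since Theorem 3 refutes it. Like the original derivation, ours needs i.i.d. offline inputs and needs the assumptions to hold at the perturbed parameters. It makes no claim under distribution shift, or when the perturbation ball leaves $\Omega$. Finally, wherever we establish Eq. (2), its right-hand side is at least the Taylor estimate $G(\omega)\rho+\lambda_{\max}\rho^2/2$, so the bound does not improve on that deterministic estimate.
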